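# A Short Proof of the GUIDE-UCB Regret Bound for Federated Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

GUIDE-UCB lets a federation steer an agent's search by enlarging the agent's posterior uncertainty in recommended regions. Wei, Li, and Wang (2026) showed that bounded steering of this kind retains the regret rate of GP-UCB, however misleading it is. We prove their theorem, with the same hypotheses and constants, in two displayed lines. The proof needs no regret decomposition and no termwise series estimates. The theorem assumes a bound on the cumulative posterior variance. We derive that bound too, by a volume comparison that needs neither a conditioned kernel nor an ordering of matrices. Finally, we show that the one scalar inequality used to bound the regret can be recovered from the theorem itself.

## 1 Introduction

Bayesian optimization searches for the maximum of a costly function with the help of a Gaussian process (GP) model. In its federated form, several agents solve related problems and advise one another while keeping their observations private. Their objectives differ, so the advice may be wrong, and an agent needs a guarantee that survives this.

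Wei et al. (2026, Theorem 1) give such a guarantee for GUIDE-UCB. Their analysis passes through a signed decomposition of the regret, two series estimates, and an auxiliary information gain conditioned on the initial data. This raises a question: how much of that analysis does the theorem need?

Our contributions are the following.

- We prove the full theorem from its hypotheses with no auxiliary lemma. Its three-term expression is simply an antiderivative of the squared per-round weight.
- We prove the variance hypothesis by Gram–Schmidt, with the same constant. The initial data enter only through the fact that a smaller subspace is at least as far away.
- We construct instances on which the per-round bound and the Cauchy–Schwarz step are both equalities.

The simplification consists in removing steps. The underlying principle, optimism followed by Cauchy–Schwarz, is the standard one.

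## 2 Related Work and Problem Setup

### 2.1 Related Work

We group earlier arguments by the quantity they control.

The first group bounds regret by confidence widths. Our first display is the optimism chain of Srinivas et al. (2010, Lemma 5.2), applied to a larger bonus. Bogunovic and Krause (2021) use optimism with an enlarged bonus to treat misspecification. Wang (2026) points out that only the maximum of the acquisition function must be optimistic. Among other recent rules, Giroux et al. (2026) analyze GP-UCB shaped by an expert prior, and Bånkestad and Sjölund (2026) weight the uncertainty term spatially.

The second group bounds squared widths by a log-determinant (Dani et al., 2008; Srinivas et al., 2010, Lemmas 5.3–5.4; Abbasi-Yadkori et al., 2011). Our variance lemma is a geometric version of that argument. It uses the classical base-times-height formula for Gram determinants, familiar from determinantal point processes (Kulesza and Taskar, 2012). It also uses the standard fact that deleting observations cannot lower a posterior variance.

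The only earlier proof of the GUIDE-UCB bound that we know is that of Wei et al. (2026), whose weighted Cauchy–Schwarz step we retain. No result from any of these papers is invoked in our proofs.

### 2.2 GUIDE-UCB under Bounded Guidance

Agent $n\in\{1,\dots,N\}$ has an objective $f_n:\mathcal X\to\mathbb R$ with a maximizer $\mathbf x_n^*$. Its initial data and first $t-1$ queries determine a posterior mean $\mu_{n,t-1}$ and standard deviation $\sigma_{n,t-1}\ge0$. In round $t$ it receives a guidance field $G_{n,t}:\mathcal X\to[0,G_{\max}]$, which may depend arbitrarily on the history of the federation. It then queries any maximizer $\mathbf x_{n,t}$ of

$$
U_{n,t}(\mathbf x)=\mu_{n,t-1}(\mathbf x)+\sqrt{\beta_t}\,\bigl(1+\lambda_tG_{n,t}(\mathbf x)\bigr)\sigma_{n,t-1}(\mathbf x),
\qquad \lambda_t=\frac{\lambda_{\max}}{\sqrt t},
$$

where $\lambda_{\max}\ge0$. Its cumulative regret is $R_{n,T}=\sum_{t=1}^T\bigl(f_n(\mathbf x_n^*)-f_n(\mathbf x_{n,t})\bigr)$.

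We use the confidence hypothesis of Wei et al. (2026, Assumption B.1).

**Assumption 1 (Confidence event).** We have $0<\beta_1\le\beta_2\le\cdots$, and there is an event $\mathcal E$ of probability at least $1-\delta$ on which

$$
|f_n(\mathbf x)-\mu_{n,t-1}(\mathbf x)|\le\sqrt{\beta_t}\,\sigma_{n,t-1}(\mathbf x)
\qquad\text{for all } n,\ t,\ \mathbf x .
$$

## 3 Methodology

Put $a=\lambda_{\max}G_{\max}$, and for real $u\ge1$ define

$$
w(u)=2+\frac a{\sqrt u},
\qquad
W(u)=4u+4a(2\sqrt u-1)+a^2(1+\log u).
$$

Round $t$ will cost at most $w(t)$ confidence widths, and $W(T)$ is the expression in the regret bound. By inspection,

$$
W(1)=w(1)^2,\qquad W'=w^2. \tag{1}
$$

This identity replaces the series computations. Table 1 lists it with the other two changes.

**Table 1.** Steps of the original analysis and their replacements.

| Task | Wei et al. (2026, Appendix B) | This paper |
|---|---|---|
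| Bound one round | Bound a difference of means, derive a signed three-term bound, discard one term | Read the bound off $U_{n,t}(\mathbf x_n^*)\le U_{n,t}(\mathbf x_{n,t})$ |
| Sum the weights | Expand a square, estimate $\sum t^{-1/2}$ and $\sum t^{-1}$, recombine | Apply (1) |
| Sum the variances | Introduce a conditioned kernel and a second information gain, quote a determinant identity, compare in the semidefinite order | Compare distances to two nested subspaces and multiply |

## 4 Theoretical Analysis

We state the regret bound and then a converse. Appendix A contains all proofs.

**Theorem 1 (Regret under bounded guidance; Wei et al., 2026).** *Let Assumption 1 hold, and suppose that $\sum_{t=1}^T\sigma_{n,t-1}^2(\mathbf x_{n,t})\le V_{n,T}$. Then with probability at least $1-\delta$, simultaneously for all agents $n$ and horizons $T\ge1$,*

$$
R_{n,T}\le\sqrt{\beta_TV_{n,T}}\;
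\sqrt{4T+4\lambda_{\max}G_{\max}(2\sqrt T-1)+\lambda_{\max}^2G_{\max}^2(1+\log T)} .
$$

*In particular, $R_{n,T}\le(2+\lambda_{\max}G_{\max})\sqrt{T\beta_TV_{n,T}}$.*

The original statement is the case $V_{n,T}=C_\gamma\gamma_{n,T}$, where $\gamma_{n,T}$ is the maximum information gain and $C_\gamma$ is a constant (see Appendix A.1). This case gives $R_{n,T}=\mathcal O(\sqrt{T\beta_T\gamma_{n,T}})$. The variance bound is a hypothesis of the original theorem, but we also prove it, in Lemma A.1.

Apart from optimism, the proof of Theorem 1 uses only the scalar inequality

$$
\Bigl(\sum_{t=1}^Tw(t)c_t\Bigr)^2\le W(T)\sum_{t=1}^Tc_t^2
\qquad(c_1,\dots,c_T\ge0). \tag{2}
$$

The next result, which that proof does not use, shows that (2) is also necessary.

**Proposition 1 (Attainment of the per-round bound).** *Let $a\ge0$ and $c_1,\dots,c_T\in[0,1]$. There is a one-agent GP instance with $\beta_t\equiv1$, $G_{\max}=1$ and $\lambda_{\max}=a$ in which $\mathcal E$ holds surely, and in which some run of GUIDE-UCB satisfies*

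$$
\sigma_{t-1}(\mathbf x_t)=c_t,\qquad f(\mathbf x^*)-f(\mathbf x_t)=w(t)c_t\qquad(1\le t\le T).
$$

Applying Theorem 1 to this run with $V=\sum_t c_t^2$ gives (2), after rescaling. Any proof of Theorem 1 therefore proves (2) as well.

The choice $c_t=w(t)/w(1)$ gives $R_T^2=V\sum_t w(t)^2$. By (1) and the monotonicity of $w$,

$$
W(T)-\sum_{t=1}^Tw(t)^2\le w(1)^2-w(T)^2\le a^2+4a .
$$

So, for a general variance budget $V$, the expression $W(T)$ is optimal up to an additive constant independent of $T$. This concerns arbitrary bounded guidance and arbitrary tie-breaking. It is not a lower bound for a fixed kernel or for the fields that a particular server produces.

## 5 Conclusion

The GUIDE-UCB bound follows from one optimism chain and one scalar inequality, and the bound in turn implies that inequality. Guidance enters in only two places: it is nonnegative at the optimum, and it is at most $G_{\max}$ at the query. The guarantee therefore holds for any exchange protocol with these two properties.

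## Appendix A: Lemmas and Proofs

Fix an agent, drop the index $n$, and write $s_t=\sigma_{t-1}(\mathbf x_t)$.

### A.1 Maximum Information Gain

This subsection adopts the conditions under which Wei et al. (2026) establish the variance hypothesis. The kernel $k$ is fixed and positive semidefinite, with $k(\mathbf x,\mathbf x)\le1$. The regularizer $\eta>0$, which they write as $\sigma_{\mathrm{gp}}^2$, is also fixed. Thus

$$
s_t^2=k(\mathbf x_t,\mathbf x_t)-\mathbf k^\top(\mathbf K+\eta\mathbf I)^{-1}\mathbf k\in[0,1], \tag{3}
$$

where $\mathbf K$ is the kernel matrix of all points observed before round $t$, including the initial ones, and $\mathbf k$ lists their kernel values against $\mathbf x_t$. Set

$$
C_\gamma=\frac2{\log(1+1/\eta)},\qquad
\gamma_T=\frac12\sup_{\mathbf z_1,\dots,\mathbf z_T\in\mathcal X}\log\det\bigl(\mathbf I+\eta^{-1}[k(\mathbf z_i,\mathbf z_j)]_{i,j=1}^T\bigr).
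$$

**Lemma A.1 (Variance budget).** *Every initial design and query sequence satisfy $\sum_{t=1}^Ts_t^2\le C_\gamma\gamma_T$.*

*Proof.* Give the initial points indices $i\le0$. Choose linearly independent vectors with $\langle v_i,v_j\rangle=\mathbf 1\{i=j\}+k(\mathbf x_i,\mathbf x_j)/\eta$, which is possible because this matrix is positive definite. By orthogonal projection and (3), the squared distance from $v_t$ to the span of all earlier vectors is

$$
\|v_t\|^2-(\mathbf k/\eta)^\top(\mathbf I+\mathbf K/\eta)^{-1}(\mathbf k/\eta)=1+s_t^2/\eta .
$$

The distance $h_t$ from $v_t$ to the smaller span of $v_1,\dots,v_{t-1}$ therefore satisfies $h_t^2\ge1+s_t^2/\eta$. Hence

$$
(1+1/\eta)^{\sum_ts_t^2}\le\prod_{t=1}^T(1+s_t^2/\eta)\le\prod_{t=1}^Th_t^2=\det[\langle v_i,v_j\rangle]_{i,j=1}^T\le e^{2\gamma_T}.
$$

The first step is Bernoulli's inequality for exponents in $[0,1]$. The equality holds because Gram–Schmidt is a unit triangular change of basis that turns the Gram matrix into $\operatorname{diag}(h_t^2)$. Take logarithms. ∎

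**Remark A.1 (Repeated queries).** Since queries may repeat, our supremum allows repeated points, as in Wang (2026). Wei et al. write a maximum over $T$-element subsets. The two suprema agree when $k$ is continuous and $\mathcal X$ has no isolated points. Theorem 1 allows any budget $V_{n,T}$, so it contains their theorem under either convention.

### A.2 Proof of Theorem 1

*Proof.* Work on $\mathcal E$. For $t\le T$,

$$
f(\mathbf x^*)\le U_t(\mathbf x^*)\le U_t(\mathbf x_t)\le f(\mathbf x_t)+\sqrt{\beta_T}\,w(t)s_t .
$$

The first step uses confidence at $\mathbf x^*$ and $G_t\ge0$. The second is the selection rule. The third uses confidence at $\mathbf x_t$, together with $\lambda_tG_t\le a/\sqrt t$ and $\beta_t\le\beta_T$.

Sum over $t$ and apply Cauchy–Schwarz. Since $w^2$ is nonincreasing, (1) gives

$$
R_T^2\le\beta_TV_T\sum_{t=1}^Tw(t)^2\le\beta_TV_T\Bigl(w(1)^2+\int_1^Tw(u)^2\,du\Bigr)=\beta_TV_T\,W(T).
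$$

This is the stated bound, and the parenthesis is at most $(2+a)^2T$. The same event $\mathcal E$ serves every agent and horizon. ∎

### A.3 Proof of Proposition 1

*Proof.* Let $\mathcal X=\{0,1,\dots,T\}$ and $c_0=0$. Set $f(0)=0$ and $f(j)=-w(j)c_j$ for $j\ge1$, so that $0$ is optimal. Take the GP prior with independent coordinates, means $f(j)+c_j$ and variances $c_j^2$, and any regularizer $\eta>0$. Let the actual observation noise be zero, and let the initial design be $\{0\}$.

After $m$ observations at $j$, the posterior satisfies

$$
\mu(j)-f(j)=q\,c_j,\qquad\sigma(j)=\sqrt q\,c_j,\qquad q=\frac{\eta}{\eta+mc_j^2}\in(0,1].
$$

Since $q\le\sqrt q$, the confidence bounds always hold with $\beta_t=1$.

Use the Gaussian guidance field $G_t(j)=e^{-(j-t)^2/2}$. Positive integers $j,t$ satisfy $j/t\le1+|j-t|\le e^{(j-t)^2}$, and so $\lambda_tG_t(j)\le a/\sqrt j$. Therefore $U_t(0)=0$, and for $j\ge1$,

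$$
U_t(j)\le f(j)+c_j+(1+a/\sqrt j)\,c_j=0 .
$$

Equality holds at $j=t$ if that point has not yet been queried. By induction, $\mathbf x_t=t$ for $t\le T$ is a valid run. Its posterior standard deviations are $c_t$, and its regrets are $w(t)c_t$. ∎
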